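# The Accuracy Threshold for Semidefinite Variational Inequalities with Weakly Coupled Obstacle Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Variational inequalities on block diagonal matrices with the coupled constraints $Y\succeq0$, $Y\succeq\Phi(X)+C$ are studied. Here $\Phi$ is a positive linear mapping, $\Phi(I)\preceq\gamma I$ with $\gamma<1$, and $\|C\|\le1$. The operator acts block by block and is continuous, strongly monotone and positive semidefinite valued. With scalar blocks these problems are contractions. With matrix blocks a threshold of order $e^{\pi/\gamma}$ appears. For isotropic operators, such as the identity, a projection method approximates every solution within $2^{-b}$ in $O(b/\gamma)$ steps if $b$ or the block order is at most $10^{-4}e^{\pi/\gamma}$. If both exceed a constant multiple of $e^{\pi/\gamma}$, solutions can be more than $2^{-b}$ apart, and reaching accuracy $2^{-b}$ is PPAD-hard. This lower bound also holds for non-isotropic operators, with $b$ increased by a multiple of the logarithm of a Hölder constant.

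*Mathematics Subject Classification.* 90C33, 90C22, 47A55, 68Q17.

*Key words and phrases.* Semidefinite variational inequalities; Coupled constraints; Minimal upper bounds; PPAD.

## 1. Introduction and Preliminaries

Throughout, $S^m$ is the space of real symmetric matrices of order $m$, with $\langle A,B\rangle=\operatorname{tr}AB$, and $S^m_+$ is its positive semidefinite cone. We write $\|\cdot\|$ for the **spectral** norm, $\|\cdot\|_q$ for the Schatten norms, and $A_+$ for the projection of $A$ onto $S^m_+$. The space $V=(S^m)^N$ consists of the block diagonal matrices $X=\operatorname{diag}(X_1,\dots,X_N)$, and $\Omega=\{X\in V\mid X\succeq0\}$. A linear mapping $\Phi:V\to V$ is *positive* if $\Phi(\Omega)\subseteq\Omega$. Its adjoint is $\Phi^*$.

Wang and Wang [1] introduced the semidefinite variational inequality with coupled constraints, which asks for $\bar X\in K(\bar X)$ with

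$$\langle F(\bar X),Y-\bar X\rangle\ge0\quad\text{for all }Y\in K(\bar X),\qquad K(X)=\{Y\in\Omega\mid G(X,Y)\preceq0\}.\tag{1.1}$$

We study it for the obstacle constraints

$$G(X,Y)=\Phi(X)+C-Y,\qquad \Phi\text{ positive},\quad\Phi(I)\preceq\gamma I,\quad\|C\|\le1.\tag{1.2}$$

The number $\gamma\in(0,1)$ is the strength of the coupling, and positivity gives $\|\Phi(X)\|\le\gamma\|X\|$. The operator is

$$F(X)=\operatorname{diag}(f(X_1),\dots,f(X_N)),\tag{1.3}$$

where $f$ is *admissible*, meaning that $f:S^m_+\to S^m_+$ is continuous and strongly monotone. We call $f$ *isotropic* if $f(OYO^\top)=Of(Y)O^\top$ for all orthogonal $O$. From now on, Problem (1.1) has the data (1.2) and (1.3). For $f(Y)=Y$ it is the semidefinite linear complementarity problem

$$X\succeq0,\qquad X-\Phi(X)-C\succeq0,\qquad\langle X,X-\Phi(X)-C\rangle=0.\tag{1.4}$$

If $m=1$, the constraints are vector inequalities of the kind considered by Antipin [2], and (1.1) is a discrete implicit obstacle problem (see [3], [4]).

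The convergence theorems in [1] and [2] concern symmetric constraints. For other constraints, it is proposed in [1] to discard the antisymmetric part of $G$. This is not valid in general. It is valid for (1.2) with $m=1$, because the solution is then a least element in the sense of Cottle and Veinott [5]. So (1.2) is a basic test of how much of the theory of nonsymmetric coupled constraints passes from vectors to matrices.

Nesterov and Scrimali [6] solved quasi-variational inequalities under a Euclidean contraction condition, and Kanzow and Steck [7] analyzed augmented Lagrangian methods for general coupled constraints. General quasi-variational inequalities are PPAD-hard [8]. For semidefinite complementarity, Gowda and Song [9] showed that solvability for all data does not imply uniqueness. Gowda and Tao [10] proved existence results that cover (1.4), and Chen and Qi [11] obtained uniqueness from a Cartesian P-property. Least elements are unavailable by Kadison's antilattice theorem [12]. Gaubert and Stott [13] used selections of minimal upper bounds in their place, and obtained local convergence when the contraction of the dynamics outweighs a Lipschitz bound logarithmic in the matrix order. As far as we know, the accuracy to which weakly coupled problems can be solved efficiently has not been determined.

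We prove the following two results.

* If $f$ is isotropic and $\min\{m,b\}\le10^{-4}e^{\pi/\gamma}$, then $O(b/\gamma)$ projection steps approximate every solution within $2^{-b}$ (Theorem 4.1).
* For every admissible $f$, if $\gamma$ is rational, $m\ge25000e^{\pi/\gamma}$ and $b\ge c_1(e^{\pi/\gamma}+\ln M_f)$, then solutions can be more than $2^{-b}$ apart, and reaching accuracy $2^{-b}$ is PPAD-hard (Theorem 5.1). Here $c_1$ is absolute, and $M_f$ is a Hölder constant which is at most $4$ for isotropic $f$.

Thus, unless PPAD is solvable in polynomial time, the number of binary digits of a solution of (1.4) that can be computed efficiently in all dimensions is $\Theta(e^{\pi/\gamma})$ as $\gamma\to0$. For $\gamma=1/10$, all solutions agree to four billion binary digits. Yet no $\gamma>0$ ensures uniqueness in all dimensions, and no admissible operator restores it.

The cause is that $A\mapsto A_+$ is not Lipschitz in the spectral norm uniformly in the dimension (Kato [14], Davies [15]). Aleksandrov and Peller [16] found the iterated logarithm in its modulus of continuity. The constant $1/\pi$ is that of triangular truncation [17]. We need these estimates with matching leading constants, and we need the lower one for arbitrary selections of minimal upper bounds. Section 2 proves them. Section 3 gives the transformations of (1.1), Section 4 the method, and Section 5 the lower bound.

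We use three known results. The entrywise product is denoted by $\circ$.

**Lemma 1.1** ([18]). (i) *If $\varphi$ is smooth and $Z=\operatorname{diag}(t_i)$, the derivative of the matrix function $\varphi$ at $Z$ is $H\mapsto\Gamma\circ H$, where $\Gamma_{ij}$ is the divided difference of $\varphi$ at $t_i,t_j$.*

(ii) *If $\Gamma_{ij}=x_i^\top y_j$ for vectors $x_i,y_j$, then $\|\Gamma\circ H\|\le\max_i|x_i|\,\max_j|y_j|\,\|H\|$.*

**Lemma 1.2** ([19]). *There is an absolute constant $c_0$ such that $\|A_+-B_+\|_q\le c_0q\|A-B\|_q$ for all symmetric $A,B$ and $2\le q<\infty$.*

An instance of PURE-CIRCUIT consists of variables and gates, each variable being the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ subject to two rules.

* A NOR gate has two inputs. Its output is $1$ if both inputs are $0$, and is $0$ if some input is $1$.
* A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

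**Lemma 1.3** ([20, Theorem 2.1 and Remark 2]). *PURE-CIRCUIT is PPAD-complete, even if each variable is an input of at most four gates.*

## 2. The Properties of Minimal Upper Bounds

For $A\in S^m$, put $U(A)=\{Y\in S^m\mid Y\succeq0,\ Y\succeq A\}$. An element $Y\in U(A)$ is *minimal* if $Y'\in U(A)$ and $Y'\preceq Y$ imply $Y'=Y$.

**Definition 2.1.** *Let $M\ge2$ be an integer. A selection with constant $M$ is a continuous mapping $J:S^m\to S^m$ such that $J(A)$ is minimal in $U(A)$ for every $A$, and*

$$\|J(A)-J(B)\|\le M\|A-B\|^{1/2}\quad\text{for }\|A\|,\|B\|\le1.\tag{2.1}$$

For admissible $f$, let $J_f(A)$ be the unique solution of the strongly monotone variational inequality for $f$ on $U(A)$.

**Property 2.1.** *The mapping $J_f$ is a selection. If $f$ is isotropic, then $J_f(A)=A_+$.*

**Proof.** Let $\mu>0$ be the modulus of strong monotonicity, and let $Y=J_f(A)$. If $Y'\in U(A)$ and $Y'\preceq Y$, then $\langle f(Y'),Y-Y'\rangle\ge0$ and $\langle f(Y),Y'-Y\rangle\ge0$. Adding gives $\mu\|Y-Y'\|_2^2\le0$, so $Y$ is minimal.

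If $\|A\|\le R$, then $RI\in U(A)$, and testing with this point gives $\|Y-RI\|_2\le\|f(RI)\|_2/\mu$. So $J_f$ is bounded on bounded sets. Let $Z=J_f(B)$ and $\delta=\|A-B\|$. Then $Z+\delta I\in U(A)$ and $Y+\delta I\in U(B)$. Adding the two variational inequalities yields

$$\mu\|Y-Z\|_2^2\le\delta\operatorname{tr}(f(Y)+f(Z)).$$

This proves continuity and (2.1).

If $f$ is isotropic, we may take $A$ diagonal. Then $f(A_+)$ commutes with all diagonal sign matrices, so it is diagonal, with nonnegative entries. Every $Y\in U(A)$ has $Y_{ii}\ge(A_+)_{ii}$. Hence $\langle f(A_+),Y-A_+\rangle\ge0$. □

We denote by $M_f$ the least constant of the selection $J_f$.

**Property 2.2.** *Let $J$ be a selection. Then $J(A)=A_+$ if $A\succeq0$ or $A\preceq0$. Moreover, $Av=0$ implies $J(A)v=0$.*

**Proof.** In the first two cases $A_+$ is the least element of $U(A)$. Now let $Av=0$, $Y=J(A)$ and $z=Yv=(Y-A)v$. If $z\ne0$, then $s=v^\top z>0$. By the Cauchy–Schwarz inequality, both $Y$ and $Y-A$ dominate $zz^\top/s$. Thus $Y-zz^\top/s\in U(A)$, contrary to minimality. □

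The next estimate is a version of those in [15] and [16] with leading constant $1/\pi$. Its proof uses the well-known square root factorization of the triangular matrix of ones (see [21]).

**Property 2.3.** *If $A,B\in S^m$, $\|A\|,\|B\|\le R$ and $\tau>0$, then*

$$\|A_+-B_+\|\le\Big(\frac43+\frac1\pi\ln\min\{m,\ 1+2\ln(1+R/\tau)\}\Big)\|A-B\|+\tau.\tag{2.2}$$

**Proof.** Let $\varphi(t)=\frac12(t+\sqrt{t^2+4\tau^2})$. Since $0\preceq\varphi(Z)-Z_+\preceq\tau I$ for all $Z$, we have $\|A_+-B_+\|\le\|\varphi(A)-\varphi(B)\|+\tau$. It suffices to bound the derivative of $\varphi$ at a matrix with eigenvalues $-R\le t_1\le\dots\le t_m\le R$.

Put $a_i=\varphi(t_i)$ and $a_i'=\tau^2/a_i$. Then $t_i=a_i-a_i'$, and the divided differences are

$$\Gamma_{ij}=\frac{a_i}{a_i+a_j'}.$$

Take independent exponential random variables $E_i$ with rates $a_i-a_{i-1}$ and $\xi_j'$ with rates $a_j'$. Here $a_0=0$, and rate zero means the value $+\infty$. The variable $\xi_i=\min\{E_1,\dots,E_i\}$ has rate $a_i$. Hence $\Gamma=\mathbb E\Delta$, where $\Delta_{ij}$ is the indicator of $\xi_i<\xi_j'$.

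Let $\nu\le m$ be the number of distinct values among the $\xi_i$. Then

$$\mathbb E\nu=1+\sum_{i=2}^m\Big(1-\frac{a_{i-1}}{a_i}\Big)\le1+\ln\frac{\varphi(R)}{\varphi(-R)}\le1+2\ln(1+R/\tau).\tag{2.3}$$

Let $r_i\in\{1,\dots,\nu\}$ be the position of $\xi_i$ in the increasing list of these values, and let $s_j$ be the number of them below $\xi_j'$. Thus $\Delta_{ij}=1$ exactly when $r_i\le s_j$. Put $\omega_l=\binom{2l}{l}4^{-l}$ for $l\ge0$ and $\omega_l=0$ for $l<0$. These are the Taylor coefficients of $(1-z)^{-1/2}$, so

$$\Delta_{ij}=\sum_{l=1}^\nu\omega_{l-r_i}\,\omega_{s_j-l}.$$

Since $\omega_l^2\le1/(\pi l)$ for $l\ge1$, Lemma 1.1(ii) gives

$$\|\Delta\circ H\|\le\|H\|\sum_{l=0}^{\nu-1}\omega_l^2\le\Big(\frac43+\frac{\ln\nu}\pi\Big)\|H\|.$$

Take expectations, apply Jensen's inequality and (2.3), and integrate along the segment from $A$ to $B$. □

**Remark 2.1.** Take $R=1$ and $\tau=\|A-B\|\le2$ in (2.2), and use $\ln(1+x)\le\min\{x,\sqrt x\}$. This gives $\|A_+-B_+\|\le\frac73\tau+\frac2\pi\sqrt\tau\le4\sqrt\tau$. Hence $M_f\le4$ for isotropic $f$.

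We now show that no selection has a smaller leading constant.

**Property 2.4.** *Let $J$ be a selection with constant $M$, and let $1\le n\le m/2$ be an integer. There are $A,A'\in S^m$ of norm $1/2$ such that*

$$\|A'-A\|\ge\frac{64^{-n}}{2M},\qquad\|J(A')-J(A)\|\ge\Big(\frac{\ln n}\pi-1\Big)\|A'-A\|.\tag{2.4}$$

**Proof.** Average $J$ over the orthogonal group with its Haar probability measure:

$$\bar J(Z)=\int O^\top J(OZO^\top)O\,dO.$$

Then $\bar J$ is isotropic, $\bar J(Z)\in U(Z)$, and $\bar J(Z)$ vanishes on the kernel of $Z$. Also $\|\bar J(Z)\|\le M$ for $\|Z\|\le1$. It suffices to prove (2.4) for $\bar J$, since some orthogonal conjugate of the pair then satisfies it for $J$.

Put $\lambda_i=2\cdot4^{-i}$ for $1\le i\le n$, $\lambda_j'=4^{-j}$ for $1\le j<n$, and $\lambda_n'=0$. Let

$$A=\operatorname{diag}(\lambda_1,\dots,\lambda_n,-\lambda_1',\dots,-\lambda_n',0,\dots,0).$$

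By isotropy, $\bar J(A)=\operatorname{diag}(d_1,\dots,d_n,d_1',\dots,d_n',0,\dots,0)$. Here $d_i\ge\lambda_i$, $d_j'\ge0$ and $d_n'=0$.

Let $B_{ij}=1/(\pi(j-i+\frac12))$ for $1\le i,j\le n$. The numbers $1/(\pi(l+\frac12))$ are the Fourier coefficients of the unimodular function $\mathrm ie^{-\mathrm it/2}$ on $(0,2\pi)$. Hence $2/\pi\le\|B\|\le1$. Define a skew-symmetric matrix $W$ by

$$W_{n+j,i}=-W_{i,n+j}=\frac{B_{ij}}{\lambda_i+\lambda_j'},$$

with all other entries zero. Then $2\|W\|\le8^n$. The commutator $[W,A]=WA-AW$ has off-diagonal block $B$, so its norm is $\|B\|$. The corresponding block of $[W,\bar J(A)]$ has entries

$$\tilde B_{ij}=B_{ij}\frac{d_i-d_j'}{\lambda_i+\lambda_j'}.$$

For $k\in\mathbb Z+\frac12$, put $\psi(k)=1/(k(1+4^{-k}))$. We have

$$\pi\sum_{i,j}\tilde B_{ij}\ge\sum_{i=1}^n\frac{d_i}{\lambda_i}\sum_{j=1}^n\psi(j-i+\tfrac12)+\sum_{j=1}^{n-1}\frac{d_j'}{\lambda_j'}\sum_{i=1}^n\psi(i-j-\tfrac12).\tag{2.5}$$

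Indeed, the terms with $j<n$ agree on the two sides, and for $j=n$ we use $1/k\ge\psi(k)$ for $k>0$.

For $k>0$ we have $\psi(k)=1/k-\epsilon_k$ and $\psi(-k)=-\epsilon_k$, where $\epsilon_k=1/(k(1+4^k))$ and $\sum_{k>0}\epsilon_k\le\frac23+\frac19$. Consider a sum of $\psi$ over consecutive half-integers that include $\frac12$ and end at $l-\frac12$. It is at least

$$2+\ln\frac{2l+1}3-\frac{14}9\ge\ln l\ge0.$$

Every inner sum in (2.5) has this form, with $l=n-i+1$ or $l=n-j$. Therefore

$$\|[W,\bar J(A)]\|\ge\frac1n\sum_{i,j}\tilde B_{ij}\ge\frac{\ln n!}{\pi n}\ge\frac{\ln n-1}\pi.\tag{2.6}$$

Let $s=64^{-n}/M$ and $A'=e^{sW}Ae^{-sW}$. For every symmetric $Z$, Taylor's formula gives

$$\|e^{sW}Ze^{-sW}-Z\|\le s\|[W,Z]\|,\qquad\|e^{sW}Ze^{-sW}-Z-s[W,Z]\|\le\frac{s\|Z\|}{2M}.$$

With $Z=A$ we get $s/2\le(2/\pi-1/8)s\le\|A'-A\|\le s$. With $Z=\bar J(A)$, isotropy and (2.6) give

$$\|\bar J(A')-\bar J(A)\|\ge s\Big(\frac{\ln n-1}\pi-\frac12\Big).$$

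These inequalities imply (2.4). □

## 3. Fixed Point Problems and Symmetrized Problems

This section compares two transformations of Problem (1.1). Define $T:V\to V$ block by block:

$$T(X)_i=J_f\big((\Phi(X)+C)_i\big),\qquad i=1,\dots,N.$$

Then $T(X)$ is the solution of the variational inequality for $F$ on the fixed set $K(X)$. Hence (1.1) is equivalent to

$$X=T(X).\tag{3.1}$$

For isotropic $f$ we have $T(X)=(\Phi(X)+C)_+$. In this case $T$ maps the ball $\|X\|\le1/(1-\gamma)$ into itself. A solution exists by Brouwer's theorem, and all solutions lie in that ball.

**Definition 3.1.** *A matrix $X\in V$ is an $\varepsilon$-solution if $\|X-T(X)\|\le\varepsilon$, or if $\|X-\bar X\|\le\varepsilon$ for some solution $\bar X$ of* (1.1).

Our method will meet both conditions, and our lower bound will apply to either.

The symmetrized problem of [1] replaces $G(X,Y)$ by $\frac12(G(X,Y)+G(Y,X))$. The scalar part of the next statement is the classical least element argument.

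**Proposition 3.1.** *The symmetrized problem is equivalent to the variational inequality for $F$ on $D=\{X\in\Omega\mid X\succeq\Phi(X)+C\}$, and has exactly one solution. If $m=1$, this is also the unique solution of* (1.1).

**Proof.** The closed convex set $D$ contains $I/(1-\gamma)$. The symmetrized constraint equals $G(Z,Z)$ with $Z=(X+Y)/2$. Let $K_S(X)$ be its feasible set. Then $X\in K_S(X)$ exactly when $X\in D$. For such $X$,

$$D-X\subseteq K_S(X)-X\subseteq2(D-X).$$

This proves the equivalence, and strong monotonicity gives unique solvability.

If $m=1$, then $T$ is an order preserving $\gamma$-contraction and $D=\{X\mid T(X)\preceq X\}$. Iterating $T$ from any point of $D$ shows that its fixed point $\bar X$ is the least element of $D$. Since $F(\bar X)\succeq0$, it solves the variational inequality on $D$. □

**Remark 3.1.** The last assertion fails for $m=2$ and every $\gamma>0$. Take $N=2$, $F(X)=X$, $u=(1,1)^\top/\sqrt2$, and the obstacles $\operatorname{diag}(1,-1)$ and $\gamma(u^\top X_1u)I$. With $v=(\cosh s,-\sinh s)^\top$, the curve

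$$X_1=vv^\top,\qquad X_2=\tfrac\gamma2e^{-2s}I$$

lies in $D$. At $s=0$ it passes through the only solution of (1.1), and $\|X\|_2^2$ has negative derivative there. So this solution does not solve the symmetrized problem.

## 4. The Method of Successive Obstacles

Let $f$ be isotropic and let $b\ge1$ be an integer. We use the matrix form of the classical iteration on obstacles [4], with rounding allowed:

$$X^0=0,\qquad\|X^{k+1}-(\Phi(X^k)+C)_+\|\le\tau,\qquad\tau=\gamma2^{-b-4}.\tag{4.1}$$

**Theorem 4.1.** *Let $f$ be admissible and isotropic, and suppose that*

$$\min\{m,b\}\le10^{-4}e^{\pi/\gamma}.$$

*Then for all $k\ge2(b+3)/\gamma$ and every solution $\bar X$ of* (1.1),

$$\|X^k-\bar X\|\le2^{-b-1},\qquad\|X^k-T(X^k)\|\le2^{-b}.$$

*In particular, the solution set has diameter at most $2^{-b}$. It is a single point if $m\le10^{-4}e^{\pi/\gamma}$.*

**Proof.** Put $E=10^{-4}e^{\pi/\gamma}$. The hypothesis gives $E\ge1$, so $\gamma<0.35$ and $1/\gamma\le3E$. By induction, $X^k$ and $\Phi(X^k)+C$ have norm at most $2$. The same holds for $\bar X$ and $\Phi(\bar X)+C$. If $b\le E$, then

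$$1+2\ln(1+2/\tau)\le1+2(b+6)\ln2+2\ln(3E)\le13E.$$

Otherwise $m\le E$. In both cases the minimum in (2.2), with $R=2$, is at most $13E\le e^{\pi/\gamma-2\pi}$. So the factor in (2.2) is at most $1/\gamma-2/3$. Applying (2.2) to each block, and writing $e_k=\|X^k-\bar X\|$, we obtain

$$\|T(X^k)-\bar X\|\le(1-2\gamma/3)e_k+\tau.\tag{4.2}$$

Hence $e_{k+1}\le(1-2\gamma/3)e_k+2\tau$. For $k\ge2(b+3)/\gamma$ this gives

$$e_k\le2(1-2\gamma/3)^k+3\tau/\gamma\le7\cdot2^{-b-4}.$$

By (4.2), the residual is at most $2e_k+\tau\le2^{-b}$. If $m\le E$, every $b$ is allowed, which gives uniqueness. □

**Remark 4.1.** For fixed $\gamma$ and rational data, the method takes time polynomial in $b$ and the input length. The estimates remain true for nonlinear $\Phi$ with $\Phi(0)=0$ that are $\gamma$-Lipschitz in the spectral norm.

The restriction on $m$ and $b$ disappears if $\Phi^*(I)$ is not much larger than $\gamma I$. For small $\gamma$, this includes all self-adjoint $\Phi$.

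**Theorem 4.2.** *Let $f$ be admissible and isotropic. Suppose that $q=1/(4c_0\gamma)\ge2$ and $\Phi^*(I)\preceq2^q\gamma I$. Then $T$ is a $\frac12$-contraction in $\|\cdot\|_q$, for all $m$ and $N$.*

**Proof.** For a unit vector $v$, the functional $g\mapsto v^\top\Phi(g(X))v$ is a positive measure of mass at most $\gamma$ on the spectrum of $X$. Hölder's inequality gives

$$|v^\top\Phi(X)v|^q\le\gamma^{q-1}v^\top\Phi(|X|^q)v.$$

Summing over an orthonormal eigenbasis of $\Phi(X)$ yields

$$\|\Phi(X)\|_q^q\le\gamma^{q-1}\langle\Phi^*(I),|X|^q\rangle\le(2\gamma)^q\|X\|_q^q.$$

By Lemma 1.2, $T$ has Lipschitz constant at most $2\gamma c_0q=\frac12$. □

## 5. The Lower Bound for All Methods

We now show that the exponent $\pi/\gamma$ in Theorem 4.1 is exact.

**Theorem 5.1.** *There is an absolute constant $c_1$ with the following property. Fix a rational $\gamma\in(0,1)$, an integer $m\ge25000e^{\pi/\gamma}$, any admissible $f$ on $S^m_+$, and an integer $b\ge c_1(e^{\pi/\gamma}+\ln M_f)$.*

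(i) *Some instance of* (1.1) *has two solutions more than $2^{-b}$ apart.*

(ii) *Given $N$ and rational $\Phi,C$ satisfying* (1.2) *for which* (1.1) *is solvable, it is PPAD-hard to find a $2^{-b}$-solution.*

*Both statements hold with $\Phi$ completely positive and $\Phi^*(I)\preceq8m\gamma I$.*

The proof builds circuits from blocks. Each passage through $\Phi$ multiplies a signal by at most $\gamma$, and Property 2.4 compensates for this loss. A positive $\Phi$ cannot change the sign of a signal, so negation must also come from the selection.

Let $J$ be any selection on $S^m$ with constant $M$. Put $\theta=1+\gamma$, and let $k$ be the least positive integer with $\Lambda:=\gamma^4\theta^k/512\ge10$. Define

$$n=\lceil e^{3\pi+\pi/\gamma}\rceil,\quad\sigma=\theta^{-k},\quad\eta=\frac{\sigma^2}{200(k+1)},\quad\delta=\Big(\frac{64^{-n}}{4M^2}\Big)^2,\quad r=\Big(\frac{\eta\delta}{4M}\Big)^2.$$

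These numbers are rational, and $2n\le m$. Since $\theta^k\le10240\gamma^{-4}$ and $k+1\le\theta^k/\gamma$,

$$\ln\frac1{\eta r}=O(e^{\pi/\gamma}+\ln M)\tag{5.1}$$

with an absolute implied constant.

**Definition 5.1.** *A cell consists of the following rational data: matrices $A_1,\dots,A_L\in S^m$ of norm at most $2$, matrices $P,Q\succeq0$ with $P+Q\preceq I$, a unit vector $u$, and a number $c\in[0,M]$. Its response is*

$$\rho(x,y)=\frac1r\Big(\frac1L\sum_{l=1}^Lu^\top J(A_l+rxP+ryQ)u-c\Big).$$

*When $Q=0$ we write $\rho(x)$.*

**Lemma 5.1.** *There are four cells, with a common $L$, having the following responses.*

* *Rectifier: $\rho(x)=x_+$ for all $x$.*
* *Wire: $\rho(x)=x$ for $|x|\le1$.*
* *Inverter: $|\rho(x)+x/16|\le\eta$ for $|x|\le1$, and $\rho(x)\le\eta$ for all $x\ge0$.*
* *Amplifier: $|\rho(x,y)-\alpha x-\beta y|\le\eta$ for $|x|,|y|\le1$, where $\gamma(|\alpha|+|\beta|)=\theta$.*

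**Proof.** For the rectifier take $A_l=0$, $P=I$, $Q=0$ and $c=0$. For the wire take $A_l=rI$, $P=I$, $Q=0$ and $c=r$. Property 2.2 gives the responses, for any $u$ and $L$.

*The inverter.* Let $A=\frac15\operatorname{diag}(1,-1,0,\dots,0)$. The matrix $J(A)-A$ is positive semidefinite, and its $(2,2)$ entry is at least $\frac15$. Averaging over the two signs shows that one of the vectors $u=(\frac45,\pm\frac35,0,\dots,0)^\top$ satisfies $u^\top(J(A)-A)u\ge\frac9{125}$. Let $w$ be a unit vector orthogonal to $u$ and supported on the first two coordinates. Put

$$g(t)=u^\top J(A+tww^\top)u-u^\top Au.$$

Then $g\ge0$ and $g(0)>\frac1{16}$. For $t\ge\frac45$ the matrix $A+tww^\top$ is positive semidefinite, so $g(t)=0$. By (2.1), $g$ is $\frac12$-Hölder with constant $M$ on $[-\frac45,\infty)$.

For $t\ge-\frac15$, the function

$$\bar g(t)=\int_0^1g(t+s)\,ds=\int_t^\infty g(s)\,ds$$

is nonincreasing. For $|t|\le r$ it satisfies

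$$|\bar g(t)-\bar g(0)+g(0)t|\le Mr^{3/2}\le\eta r/2.$$

Its Riemann sums converge uniformly on $[-\frac15,\infty)$. Take $A_l=A+(l/L)ww^\top$ with $L$ large, $Q=0$, and $P=\kappa ww^\top$. Choosing the rationals $\kappa\in(0,1)$ and $c$ close enough to $1/(16g(0))$ and $\bar g(0)+u^\top Au$ gives the inverter.

*The amplifier.* Take $A,A'$ from Property 2.4, and put $h=\|A'-A\|$ and $H=(A'-A)/h$. After interchanging $A$ and $A'$ if necessary, there is a unit vector $u$ such that $\phi(s,t)=u^\top J(A+sH+tI)u$ satisfies

$$\phi(h,0)-\phi(0,0)\ge(1/\gamma+2)h.$$

The average

$$\bar\phi(s,t)=\frac1{h\delta}\int_0^h\!\!\int_0^\delta\phi(s+s',t+t')\,dt'\,ds'$$

is continuously differentiable. Since $2M\sqrt\delta\le h$, (2.1) gives

$$\partial_s\bar\phi(0,0)=\frac1{h\delta}\int_0^\delta(\phi(h,t')-\phi(0,t'))\,dt'\ge\frac1\gamma+1=\frac\theta\gamma.$$

On $|s|+|t|\le r$ all arguments of $J$ lie in the unit ball. By (2.1) and $\delta\le h$, each partial derivative of $\bar\phi$ differs there from its value at the origin by at most $2M\sqrt r/\delta=\eta/2$. So $\bar\phi$ is within $\eta r/2$ of its linearization on this set.

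Put $P=(I+H)/2$ and $Q=(I-H)/2$. Then $xP+yQ=sH+tI$ with $s=(x-y)/2$ and $t=(x+y)/2$, and $|s|+|t|=\max\{|x|,|y|\}$. In the variables $x,y$, the linear part $\alpha x+\beta y$ has $\alpha-\beta\ge\theta/\gamma$. Multiply $P$ and $Q$ by a common factor in $(0,1]$ so that $|\alpha|+|\beta|=\theta/\gamma$.

Finally, replace the integral by a Riemann sum on a square grid, and approximate its matrices, $P$, $Q$, $u$ and $c=\bar\phi(0,0)$ by rational data. Rational points are dense in the unit sphere and in the convex body of allowed pairs $(P,Q)$. By uniform continuity, the added error can be kept below $\eta r/2$. Any sufficiently large square $L$ serves for all four cells. □

A *network* is a finite set of nodes. Each node $v$ has a value $z_v$, one of the four cells, and inputs $x_v(z)$ and $y_v(z)$. Each input is a rational affine function whose coefficients are nonnegative with sum at most $\gamma$, and whose constant term lies in $[-1,1]$. Unused inputs are zero.

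**Lemma 5.2.** *Suppose that each node occurs in the inputs of at most eight nodes. Then one can construct, in polynomial time, a completely positive $\Phi$, a matrix $C$ and affine functions $z_v(X)$ with*

$$\Phi(I)\preceq\gamma I,\quad\Phi^*(I)\preceq8m\gamma I,\quad\|C\|\le3M,\quad|z_v(X)-z_v(X')|\le\|X-X'\|/r.$$

*If $T$ is formed with $J$ and $\|X-T(X)\|\le\eta r$, then $z=z(X)$ satisfies*

$$|z_v-\rho_v(x_v(z),y_v(z))|\le\eta\quad\text{for all }v.\tag{5.2}$$

**Proof.** Give each node $v$ the blocks $X_{v,1},\dots,X_{v,L}$. Using the data of its cell, set

$$z_v(X)=\frac1r\Big(\frac1L\sum_lu^\top X_{v,l}u-c\Big),$$

$$(\Phi(X)+C)_{v,l}=A_l+r\,x_v(z(X))P+r\,y_v(z(X))Q.$$

The linear part $\Phi$ is a sum of mappings $X\mapsto(e^\top Xe)Z$ with $e$ a vector and $Z\succeq0$. Hence it is completely positive. Each block of $\Phi(I)$ is at most $\gamma(P+Q)\preceq\gamma I$, and $\|C\|\le2+r+\gamma M\le3M$.

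For $X\succeq0$, a node $v$ contributes at most $m\gamma\sum_l\operatorname{tr}X_{v,l}$ to $\operatorname{tr}\Phi(X)$ through each node that uses it. This gives the bound on $\Phi^*(I)$. The Lipschitz bound on $z_v$ follows from its definition. It implies (5.2), because $z_v(T(X))=\rho_v(x_v(z),y_v(z))$. □

Next we assemble nodes into *switches*. Each switch has an output node $o$ and the level $a=o/\sigma$, where a node and its value are denoted by the same letter. Its argument $\xi$ is the sum of the levels of one or two other switches, minus a threshold in $\{\frac14,\frac12,\frac34\}$. Thus $\ell=\gamma\sigma\xi/2$ is an allowed input. The nodes of the switch are as follows.

1. The node $p_0$ is a wire with input $\ell/16$, and $q_0$ is an inverter with input $\ell$.
2. For $1\le j\le k$, the node $p_j$ is an amplifier. Its first input is $\gamma p_{j-1}$ if $\alpha\ge0$ and $\gamma q_{j-1}$ otherwise. Its second input is chosen in the same way from the sign of $\beta$. The node $q_j$ is defined with $p$ and $q$ interchanged.
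3. The node $v_1$ is a rectifier with input $\gamma p_k$, and $v_2$ is an inverter with input $\gamma v_1$. The output $o$ is a rectifier with input $\sigma+\gamma v_2$.

**Lemma 5.3.** *Suppose that* (5.2) *holds at the nodes of a switch. Then $-0.03\le a\le1.03$ for every $\xi$. If $|\xi|\le2$, then also*

$$|a-(1-\Lambda\xi_+)_+|\le0.03.\tag{5.3}$$

**Proof.** We always have $v_1\ge-\eta$. The two properties of the inverter give $v_2\le3\eta$, so $-\eta\le o\le\sigma+4\eta$. Since $\eta\le\sigma/200$, the first claim follows.

Let $|\xi|\le2$, so that $|\ell|\le\sigma$. Put

$$e_j=\max\{|p_j-\theta^j\ell/16|,\ |q_j+\theta^j\ell/16|\}.$$

Then $e_0\le2\eta$, and $e_j\le\theta e_{j-1}+2\eta$ whenever the inputs at stage $j$ lie in $[-1,1]$. Since $|\theta^j\ell/16|\le1/16$, induction shows that they always do, and that

$$e_j\le2\eta(j+1)\theta^j\le\sigma/100.$$

The input of $v_2$ then lies in $[-1,1]$ as well. The last three nodes do not enlarge this error and add at most $4\eta$ to it. Thus $o$ is within $0.03\sigma$ of

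$$\big(\sigma-\gamma^3\theta^k\ell_+/256\big)_+=\sigma(1-\Lambda\xi_+)_+.\qquad\square$$

**Proof of Theorem 5.1.** We first work with the equation (3.1) formed with $J$, with $\|C\|\le3M$ and accuracy $\eta r$. We normalize at the end.

*Existence.* Consider any network of switches, and prescribe trial levels in $[-0.1,1.1]$. Use them to form all the arguments, which then satisfy $|\xi|\le2$. The remaining dependencies are acyclic, so the equations $X_{v,l}=J(A_l+rx_vP+ry_vQ)$ determine all blocks in turn, continuously in the trial levels. By Lemma 5.3, the resulting levels lie in $[-0.1,1.1]$. Brouwer's theorem gives a fixed point of this mapping of levels, and hence a solution of (3.1).

*Two solutions.* Take two switches, each having as its argument the level of the other minus $\frac12$. By (5.3) and $\Lambda\ge10$, the mapping of levels preserves each of the squares of half-side $0.1$ centred at $(1,0)$ and $(0,1)$. So there are two solutions whose levels differ by at least $0.8$. Their distance is at least $0.8\sigma r>\eta r$.

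*The reduction.* Consider a network of switches and an $X$ with residual at most $\eta r$. The first part of Lemma 5.3 shows that all arguments satisfy $|\xi|\le2$. Therefore (5.3) holds at every switch. If instead $X$ is within $\eta r$ of a solution, its levels are within $\eta/\sigma\le0.005$ of the levels of that solution. In either case all levels lie in $[-0.1,1.1]$, and

$$\xi\le-0.15\ \Rightarrow\ a\ge0.9,\qquad\xi\ge0.15\ \Rightarrow\ a\le0.1.\tag{5.4}$$

Given an instance of PURE-CIRCUIT as in Lemma 1.3, use one switch for each variable. Read a level at most $0.1$ as $0$, a level at least $0.9$ as $1$, and any other level as $\bot$.

For a NOR gate with input levels $a_1,a_2$, give the output the argument $a_1+a_2-\frac12$. This is at most $-0.3$ if both inputs are $0$, and at least $0.3$ if some input is $1$. By (5.4) the gate is satisfied.

For a PURIFY gate with input level $a_1$, add a switch with argument $a_1-\frac12$, and call its level $a'$. Give the two outputs the arguments $a'-\frac14$ and $a'-\frac34$. An input in $\{0,1\}$ is negated twice, so both outputs copy it. For any input, the first output is $0$ if $a'\ge\frac12$, and the second is $1$ if $a'\le\frac12$. So this gate is satisfied too.

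Each node is used by at most eight nodes, so Lemma 5.2 applies. The four cells are fixed rational data, independent of the circuit. The reduction therefore takes polynomial time and never evaluates $J$.

*Normalization.* Put $\lambda=(3M_f)^{-2}$ and $J(Z)=J_f(\lambda Z)/\lambda$. This is a selection with constant $M=3M_f^2$, and the construction gives $\|\lambda C\|\le3\lambda M=1$. Multiplication by $\lambda$ carries (3.1) for $(J,\Phi,C)$ to (3.1) for $(J_f,\Phi,\lambda C)$, and scales all residuals and distances by $\lambda$. Hence (i) and (ii) hold whenever $2^{-b}\le\lambda\eta r$. By (5.1), this is so for a suitable absolute $c_1$. □

**Corollary 5.1.** *There is an absolute constant $c_2$ such that the following holds for each fixed rational $\gamma\in(0,1)$ and integer $b\ge1$. Consider* (1.4) *on a full matrix space $S^p$, where $p$ and rational data satisfying* (1.2) *form the input. Finding a $2^{-b}$-solution takes polynomial time if $b\le10^{-4}e^{\pi/\gamma}$, and is PPAD-hard if $b\ge c_2e^{\pi/\gamma}$.*

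**Proof.** The first claim is Theorem 4.1 with $N=1$. For the second, apply Theorem 5.1 to $f(Y)=Y$, for which $M_f\le4$. Extend $\Phi$ to $S^{mN}$ by first deleting the off-diagonal blocks. This deletion is positive, fixes $I$ and does not increase the spectral norm. It leaves $T(X)$ unchanged, and $T(X)$ is block diagonal. So it turns any $2^{-b}$-solution of the extended problem into one of the original problem. □

**Remark 5.1.** With $m=\lceil25000e^{\pi/\gamma}\rceil$, the hard instances satisfy $\ln(\|\Phi^*(I)\|/\gamma)\le\pi/\gamma+O(1)$. So the exponential bound on $\Phi^*(I)$ in Theorem 4.2 has the right form, up to the constant in the exponent.

## 6. Conclusions

For vector obstacle constraints of the form (1.2), every $\gamma<1$ gives a unique solution, and symmetrization finds it. For semidefinite constraints and isotropic operators, weak coupling determines only $\Theta(e^{\pi/\gamma})$ binary digits of the solution uniformly in the dimension. The method (4.1) computes that many digits, and computing a constant factor more is PPAD-hard. The critical block order is also $\Theta(e^{\pi/\gamma})$, and no admissible operator raises its order of growth. We have not determined the constant factors in these thresholds or the best exponent in Theorem 4.2. For non-isotropic operators we have proved only the lower bound.
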